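# Large Deviations of Factor Models with Regularly-Varying Tails: Exact Efficiency Rates and Failure-Free Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $\mathsf P[X_1+\dots+X_N>x]$ for independent, non-identically distributed, real-valued factors whose heaviest tail is regularly varying with index $\alpha$. Pourbabaee and Shams Solari showed that, with $n$ samples, conditional Monte-Carlo misses a relative precision $\kappa$ less often than crude Monte-Carlo by a factor $e^{-rn}$, for every $r<2\kappa^2N^{-2\alpha}$. We prove that the true rate diverges with $x$. When every factor has a tail index, the rate is asymptotic to $J(\kappa)\log x$, where $J$ is the value of an explicit linear program. For iid non-negative factors and $\kappa\le 1-1/N$, we have $J(\kappa)=\alpha\kappa N/(N^{\max(\alpha,1)}-1)$. We also find the exact rate for shrinking precision levels. Finally, we construct unbiased estimators, using $O(N)$ univariate draws, whose failure probability is exactly zero for large $x$. This remains possible for a growing number of factors, down to Nagaev's threshold.

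## 1. Introduction

The *large deviation probability (LDP)* of a linear factor model measures the risk of an extreme portfolio loss or insurance claim. In its basic form it is
$$\mu(x)=\mathsf P[X_1+\dots+X_N>x],$$
with independent factors and a large threshold $x$. For heavy-tailed factors it is usually computed by simulation, and one wants to know how often the simulation misses a prescribed relative precision.

Asmussen, Binswanger and Højgaard (2000) introduced *conditional Monte-Carlo (CMC)* for this problem. Asmussen and Kroese (2006) found a CMC estimator with bounded relative error for iid *regularly-varying (RV)* factors, and Chan and Kroese (2011) applied it to non-identical factors. In the iid non-negative case, Hartinger and Kortschak (2009) proved that its relative error vanishes. Asmussen and Kortschak (2012) identified the rate of this decay and proposed faster variants. Juneja (2007) obtained vanishing relative error by splitting the event according to the largest factor. Murthy, Juneja and Blanchet (2014) extended that approach to growing $N$, for $x>N^{1/\min(\alpha,2)+\varepsilon}$.

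These guarantees concern the variance. L'Ecuyer et al. (2010) consider higher moments, and Hult and Nyquist (2016) advocate the exponential decay rate of the failure probability as a measure of efficiency. The closest result to ours is of this last kind. It is the main theorem of Pourbabaee and Shams Solari (2019, Theorem 3.16). Let $\bar Z_n(x)$ and $\hat\mu_n(x)$ be the CMC and crude averages of $n$ replications, and put
$$\Lambda_n(x,\kappa)=\frac{\mathsf P[\,|\bar Z_n(x)-\mu(x)|>\kappa\mu(x)]}{\mathsf P[\,|\hat\mu_n(x)-\mu(x)|>\kappa\mu(x)]},\qquad 0<\kappa<1 .$$
They prove that
$$\limsup_{x\to\infty}\lim_{n\to\infty}\{rn+\log\Lambda_n(x,\kappa)\}\le0\qquad\text{for }0<r<2\kappa^2N^{-2\alpha}.\tag{1.1}$$

This paper improves (1.1) in two ways. First, we determine the exact rate for the same estimator, with bounds that hold for all $n$ simultaneously (Theorem 3.4). We also treat precision levels that shrink with $x$ (Theorem 3.5). The exact constant comes from an extremal problem: how far can a given set of large factors move one replication? Second, we modify the estimator so that it stays unbiased while its relative error vanishes in the supremum norm. The failure probability is then zero for large $x$. This holds for fixed $N$ (Proposition 3.7) and for growing $N$ (Theorem 4.2), including thresholds of order $\sqrt{N\log N}$.

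Section 2 gives two benchmarks. Section 3 contains the exact rates and the new estimators. Section 4 treats portfolios with many assets, and Section 5 evaluates the rate in examples. Proofs and computational costs are in the appendices.

## 2. Gaussian Factor Model

Suppose one replication of an estimator equals zero with probability $\pi$. Then the average of $n$ replications misses every precision $\kappa<1$ with probability at least $\pi^n$.

For Gaussian factors, the usual exponential change of measure moves the mean of the sum to $x$. Hence $\pi=1/2$, and the failure probability decays at rate at most $\log2$, however large $x$ is. For crude Monte-Carlo, with any factors, the same observation gives
$$(1-\mu(x))^n\le\mathsf P[\,|\hat\mu_n(x)-\mu(x)|>\kappa\mu(x)]\le1.\tag{2.1}$$
Both rates are therefore bounded in $x$. We show next that the CMC rate for RV factors is unbounded.

## 3. Regularly-Varying Factors

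Throughout, $N\ge2$ and $X=(X_1,\dots,X_N)$ has independent coordinates with continuous distribution functions $F_i$. Continuity excludes ties for the maximum, which the CMC estimator needs in order to be unbiased. Write
$$\bar F_i=1-F_i,\qquad H=\sum_i\bar F_i,\qquad S=\sum_iX_i,\qquad M=\max_iX_i,\qquad\|X\|=\max_i|X_i|.$$
The sum and maximum without $X_i$ are $S_{-i}$ and $M_{-i}$, and $[N]=\{1,\dots,N\}$.

A positive function $\bar F$ is RV with index $\alpha>0$ if $\bar F(tx)/\bar F(x)\to t^{-\alpha}$ for every $t>0$. We use three standard facts (Bingham, Goldie and Teugels, 1987, Sections 1.3 and 1.5):

- The convergence is uniform on $[t_0,\infty)$ for each $t_0>0$.
- $\bar F(x)=x^{-\alpha+o(1)}$.
- Potter's bound: $\bar F(y)\le2(x/y)^{\alpha+1}\bar F(x)$ for $x\ge y$ and $y$ large.

**Condition 3.1.** There is an RV tail $\bar F$ with index $\alpha$ such that $\bar F_i(x)/\bar F(x)\to c_i\in[0,\infty)$ for each $i$, and $\sum_ic_i>0$.

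This is the setting of (1.1). Put $p_i=c_i/\sum_jc_j$ and $p_A=\sum_{i\in A}p_i$. The exact rate also depends on the lighter right tails and on the left tails, so we give them indices too.

**Condition 3.2.** Each $\bar F_j$ is either RV with index $\alpha_j$ or smaller than every power of $1/x$, in which case $\alpha_j=\infty$. The limit
$$\gamma_j=\lim_{x\to\infty}\frac{-\log\mathsf P[|X_j|>x]}{\log x}$$
exists in $[0,\infty]$.

Note that $\gamma_j\le\alpha_j$, and that $\alpha_j=\alpha$ whenever $p_j>0$. Pareto, Student, stable, lognormal and Gaussian factors are all allowed.

### 3.1. Conditional Monte-Carlo Algorithm

One replication of the estimator in (1.1) draws $X$ and returns
$$Z(x)=\sum_{i=1}^N\bar F_i(T_i),\qquad T_i=(x-S_{-i})\vee M_{-i}.\tag{3.1}$$
Its $i$th term is $\mathsf P[S>x,\ M=X_i\mid X_j,\,j\ne i]$, so $\mathsf EZ(x)=\mu(x)$.

The ratio $Z(x)/\mu(x)$ is close to one unless some factors are of order $x$. The next definition records how far a set $A$ of large factors can move this ratio up or down, and the power of $1/x$ that the move costs. Counting large jumps in this way is familiar from heavy-tailed large deviation theory; see Rhee, Blanchet and Zwart (2019).

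**Definition 3.3.** For $A\subseteq[N]$, define the *displacements*
$$d_A^+=\max\Big\{|A|^\alpha,\ (|A|+1)^\alpha\big(1-(1-2^{-\alpha})p_A\big)\Big\}-1,\qquad
d_A^-=\begin{cases}0,&A=\emptyset,\\1-p_j,&A=\{j\},\\1,&|A|\ge2,\end{cases}$$
and the *prices* $a_A^+=\sum_{j\in A}\alpha_j$ and $a_A^-=\sum_{j\in A}\gamma_j$. For $\kappa>0$ let
$$J^\pm(\kappa)=\inf\Big\{\sum_A\nu_Aa_A^\pm:\ \sum_A\nu_Ad_A^\pm\ge\kappa\Big\},\qquad J=J^+\wedge J^-,\tag{3.2}$$
where $\nu$ ranges over probability vectors on the subsets of $[N]$. Here $0\cdot\infty=0$ and $\inf\emptyset=\infty$. Define $J_n$ in the same way, with every $\nu_A$ a multiple of $1/n$.

### 3.2. CMC Concentration and Efficiency Analysis

Our first main result is the sharp form of (1.1).

**Theorem 3.4.** *Assume Condition 3.1 and fix $0<\kappa<1$.*

*(i) As $x\to\infty$, $\ \sup_{n\ge1}n^{-1}\log\Lambda_n(x,\kappa)\to-\infty$. In particular, (1.1) holds for every $r>0$.*

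*(ii) Assume also Condition 3.2. For each $0<\varepsilon<\kappa$ there is $x_0$ such that, for all $x\ge x_0$ and all $n\ge1$,*
$$\min\{J_n(\kappa-\varepsilon),1/\varepsilon\}-\varepsilon\ \le\ \frac{-\log\Lambda_n(x,\kappa)}{n\log x}\ \le\ J_n(\kappa+\varepsilon)+\varepsilon .$$

*(iii) Under both conditions, as $n$ and $x$ tend to infinity at arbitrary relative speeds,*
$$\frac{\log\Lambda_n(x,\kappa)}{n\log x}\longrightarrow-J(\kappa).$$

Thus (1.1) holds with $r=\rho\log x$ for every $\rho<J(\kappa)$, and fails for every $\rho>J(\kappa)$. The constant $J(\kappa)$ is positive if all $\gamma_j$ are positive, and finite if at least two are finite. Part (i) is a short consequence of boundedness and vanishing relative error. The substance lies in (ii) and (iii).

Since the relative variance $v(x)=\operatorname{Var}Z(x)/\mu(x)^2$ vanishes, it is natural to demand more precision as $x$ grows. Define
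$$R(x,\kappa)=\liminf_{n\to\infty}\big\{-n^{-1}\log\Lambda_n(x,\kappa)\big\}.$$
The next theorem also holds with $\limsup$ in this definition.

**Theorem 3.5.** *Assume Conditions 3.1 and 3.2, with at least two $\gamma_j$ finite. Let $\kappa=\kappa(x)\to0$.*

*(i) If $\kappa=x^{-s+o(1)}$ and $v(x)=O(x^{-s-\delta})$ for some $s\ge0$ and $\delta>0$, then*
$$\frac{R(x,\kappa)}{\kappa\log x}\longrightarrow u^*:=\min_{\pm}\ \min_{A:\,d_A^\pm>0}\frac{a_A^\pm-s}{d_A^\pm}\in(0,\infty).$$

*(ii) If $\kappa=o(v(x))$, then $R(x,\kappa)\sim\kappa^2/(2v(x))$.*

Part (ii) is the classical Gaussian regime. We include it to show that the behavior changes at $\kappa=v(x)x^{o(1)}$.

**Remark 3.6.** Suppose the factors have densities that are $O(\bar F(t)/t)$ as $t\to\infty$, as Pareto factors do. On $\{\|X\|\le x/(2N)\}$ we have $T_i=x-S_{-i}\ge x/2$, so $|Z(x)-H(x)|\le C\mu(x)\|X\|/x$. Elsewhere $|Z(x)-H(x)|\le C\mu(x)$, by Lemma A.1. Hence
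$$v(x)\le C'\,\mathsf E\min\{1,\|X\|^2/x^2\}=O(x^{-q})\qquad\text{for }0<q<\min\{2,\gamma_1,\dots,\gamma_N\}.$$
Part (i) then covers every $s$ below this minimum.

### 3.3. Importance Sampling Algorithm

By Theorem 3.4, CMC fails when too many replications contain large factors. Stratification removes this possibility. Let $\pi=\mathsf P[\|X\|>\sqrt x]$, which is known from the marginals.

1. Draw $X'$ from the law of $X$ given $\|X\|\le\sqrt x$.
2. Draw $X''$ from the law of $X$ given $\|X\|>\sqrt x$.
3. Evaluate (3.1) at these points to get $Z'$ and $Z''$, and return $Z^*(x)=(1-\pi)Z'+\pi Z''$.

**Proposition 3.7.** *Under Condition 3.1 alone, $Z^*(x)$ is unbiased and*
$$e(x):=\operatorname{ess\,sup}|Z^*(x)/\mu(x)-1|\to0.$$
*Hence, for every $\kappa>0$ and all large $x$, the average of $n$ replications has failure probability zero for every $n\ge1$.*

The deterministic approximation $H(x)$ also reaches any fixed precision eventually, but its bias remains. Averages of $Z^*$ converge to $\mu(x)$ itself. By Hoeffding's inequality, they miss any precision $\kappa$ with probability at most $2\exp\{-n\kappa^2/(2e(x)^2)\}$.

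When $N$ is large, many moderate factors can also add up to a large sum, and the probability of that stratum is unknown. We therefore dominate its indicator by exponential weights. The split according to the maximum follows Juneja (2007), and the twisting of truncated factors follows Murthy, Juneja and Blanchet (2014). Refining CMC by control variates and importance sampling goes back to Asmussen and Kortschak (2012). Our aim is to arrange these devices so that every random term is small on every outcome.

Fix $0<h\le x/3$ and $\theta,\lambda>0$. Let
$$\Delta=\sum_i\bar F_i(T_i\vee h)-H(x),$$
and define the following functions of $X$.

| $k$ | integrand $f_k$ | weight $W_k$ |
|---|---|---|
| 0 | $\Delta\,1[\Vert X\Vert\le h,\ -h\le S\le h]$ | $1$ |
| 1 | $\Delta\,1[\Vert X\Vert>h]$ | $1[\Vert X\Vert>h]$ |
| 2 | $\Delta\,1[\Vert X\Vert\le h,\ S>h]$ | $e^{\theta(S-h)}1[\Vert X\Vert\le h]$ |
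| 3 | $\Delta\,1[\Vert X\Vert\le h,\ S<-h]$ | $e^{\theta(-S-h)}1[\Vert X\Vert\le h]$ |
| 4 | $1[M\le h,\ S>x]$ | $e^{\lambda(S-x)}1[M\le h]$ |

Let $m_k=\mathsf EW_k(X)$, and omit any index with $m_k=0$. Draw $X^{(k)}$ with density $W_k/m_k$ relative to the law of $X$, and return
$$Y(x)=H(x)+\sum_{k=0}^4m_k\frac{f_k(X^{(k)})}{W_k(X^{(k)})}.\tag{3.3}$$

**Proposition 3.8.** *For arbitrary independent continuous factors, $Y(x)$ is unbiased and, almost surely,*
$$|Y(x)-H(x)|\le H(x-2h)-H(x+2h)+H(h)(m_1+m_2+m_3)+m_4.\tag{3.4}$$

The right side can be computed from the marginals before any sampling.

## 4. Market Portfolio Large Deviation Probability

We now let the number of factors and their laws depend on $x$. Put $L=\log(1/H(x))$.

**Condition 4.1.**

(i) There are a fixed RV tail $\bar F$ with index $\alpha$ and numbers $C_x\ge c>0$ such that
$$\sup_{t\ge\sqrt x}\Big|\frac{H(t)}{C_x\bar F(t)}-1\Big|\to0.$$

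(ii) For some fixed $q\in(0,3]$ and $\delta>0$, and all large $x$,
$$\sum_i\mathsf E|X_i|^q\le x^{q-\delta}.$$
If $q>1$, the factors are centered. If $q>2$, then also $x^2\ge(2+\delta)L\operatorname{Var}S$.

The last inequality says that the Gaussian approximation to $\mu(x)$ is smaller than $H(x)$ on the logarithmic scale. Our second main result follows.

**Theorem 4.2.** *Assume Condition 4.1, and take*
$$h=xL^{-1/4},\qquad\theta=L^{1/2}/x,\qquad\lambda=2L/x.$$
*Then the unbiased estimator (3.3) satisfies $\operatorname{ess\,sup}|Y(x)/\mu(x)-1|\to0$. Hence, for every $\kappa>0$ and all large $x$,*
$$\mathsf P[\,|\bar Y_n(x)-\mu(x)|>\kappa\mu(x)]=0\qquad\text{for every }n\ge1.$$

The theorem applies along any sequence of models, so it holds uniformly over each range below.

**Example 4.3 (Market index).** Let $S=\phi_1+\dots+\phi_k+K^{-1}\sum_{i\le K}\epsilon_i$. The fixed common factors $\phi_j$ satisfy Condition 3.1 with $\alpha>1$. The residuals are iid, with $\mathsf P[\epsilon_1>t]/\bar F(t)\to c_0\in[0,\infty)$. All variables are centered and have a finite moment of some order $q\in(1,2]$.

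Uniform convergence for the RV function $t\bar F(t)$ gives Condition 4.1(i) with $C_x=\sum_{j=1}^kc_j+c_0K^{1-\alpha}$. The moment sum in (ii) is bounded. Theorem 4.2 therefore holds uniformly in the number $K$ of assets.

**Example 4.4 (Many comparable positions).** Let $X_i=\beta_i\phi_i$, with loadings in a fixed compact subset of $(0,\infty)$ and iid $\phi_i$ with RV tail $\bar F$. Condition 4.1(i) holds with $C_x=\sum_i\beta_i^\alpha$.

Suppose first that $\alpha\le2$, that $\mathsf E|\phi_1|^q<\infty$ for all $0<q<\alpha$, and that $\phi_1$ is centered if $\alpha>1$. Taking $q$ close to $\alpha$ gives (ii) for $x\ge N^{1/\alpha+\varepsilon}$.

Suppose next that $\phi_1$ is centered and has a finite moment of order $q\in(2,3]$. Then (ii) holds whenever
$$x^2\ge(1+\varepsilon)(\alpha-2)\operatorname{Var}S\,\log N.\tag{4.1}$$
Indeed, $\operatorname{Var}S\asymp N$, so $u=x^2/N\to\infty$ and the moment sum is $O(x^2)$. Also
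$$2L=(\alpha-2+o(1))\log N+O(\log u),$$
which gives $2L\operatorname{Var}S/x^2\le(1+\varepsilon)^{-1}+o(1)$.

For iid factors, $\alpha-2$ in (4.1) is the sharp constant for the approximation $\mu(x)\sim H(x)$ itself (see Nagaev, 1979). In this setting, the guarantee of Murthy, Juneja and Blanchet (2014, Theorem 1) is in mean square and requires $x>N^{1/2+\varepsilon}$.

## 5. Examples

The program (3.2) has a closed form in two cases of interest. The values below are analytic; no simulations are reported.

**Proposition 5.1.** *Assume Conditions 3.1 and 3.2.*

*(i) If $p_j=1/N$ and $\gamma_j=\alpha$ for all $j$, then*
$$J(\kappa)=\frac{\alpha\kappa N}{N^{\alpha\vee1}-1}\qquad\text{for }0<\kappa\le1-1/N.$$
*If $\alpha\ge1$, this holds for all $0<\kappa<1$.*

*(ii) If $p_1=1$, $\gamma_j=\alpha_j$ for all $j$, and $\alpha_1\le\dots\le\alpha_N<\infty$, then for $0<\kappa<1$,*
$$J(\kappa)=\kappa\min\Big\{\alpha_2,\ \min_{2\le k\le N}\frac{\alpha_2+\dots+\alpha_k}{k^\alpha-1}\Big\}.$$

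### 5.1. Comparable Factors

Case (i) includes iid factors that are non-negative or symmetric. For $\alpha>1$, an optimal way to fail is to overestimate, through replications in which all $N$ factors are near $x/N$. For $\alpha<1$, it is to underestimate, through replications with one very large factor.

Variance bounds do not recover this rate. For iid Pareto factors with $\alpha\ge1$, Bennett's inequality with Remark 3.6 gives the coefficient $\kappa\min(\alpha,2)/(N^\alpha-1)$. This is smaller than $J(\kappa)$ by a factor of at least $N$.

### 5.2. One Dominant Factor

In case (ii) the heaviest tail determines $\mu(x)$ asymptotically, but the efficiency rate also depends on the lighter tails. The first experiment of Pourbabaee and Shams Solari (2019) uses ten Pareto indices equally spaced in $[1,3]$, with $\kappa=0.005$. For this model, (1.1) gives rates below $5\times10^{-7}$. The true rate is asymptotic to $\frac{11}{9}\kappa\log x\approx6.1\times10^{-3}\log x$ as $x\to\infty$.

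## 6. Conclusion

The efficiency rate of CMC over crude Monte-Carlo is $(J(\kappa)+o(1))\log x$, and $J$ is explicit. Unbiased modifications have no failures at all beyond a finite threshold, even when the number of factors grows. These statements are asymptotic, and the parameters in Theorem 4.2 were chosen to keep its proof short. At a given $x$ it is better to choose them by minimizing (3.4). We have not treated dependent factors, or the range $\kappa=v(x)x^{o(1)}$ left between the two parts of Theorem 3.5.

## Appendix A. Proofs

### A.1. Proof of Theorem 3.4

Write $V=Z(x)/\mu(x)-1$, and let $\bar V_n$ be the average of $n$ copies. For $y\in\mathbb R^N$ define
$$t_i(y)=\Big(1-\sum_{j\ne i}y_j\Big)\vee\max_{j\ne i}y_j,\qquad g(y)=\sum_ip_i\,t_i(y)^{-\alpha}.$$
Each $t_i$ is the largest of $N$ numbers that sum to one, so $t_i\ge1/N$. Hence $g$ is Lipschitz, $0\le g\le N^\alpha$, and $g(0)=1$.

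Replacing $y$ by its coordinatewise positive part $y^+$ cannot increase $t_i$, because $t_i(y)>0$. Thus
$$g(y)\le g(y^+).\tag{A.1}$$

We prove three lemmas and then the theorem.

**Lemma A.1.** *Under Condition 3.1, $\mu(x)\sim H(x)$ and $\sup_{X\in\mathbb R^N}|1+V-g(X/x)|\to0$.*

*Proof.* We have $T_i=x\,t_i(X/x)$, and $\bar F_i(tx)/H(x)\to p_it^{-\alpha}$ uniformly in $t\ge1/N$. So $Z(x)/H(x)-g(X/x)\to0$ uniformly in $X$. By bounded convergence, $\mathsf Eg(X/x)\to1$. Taking expectations gives $\mu(x)/H(x)\to1$, and the claim follows. ∎

Set $b=N^\alpha+1$. Then $|V|\le b$ for large $x$, and $V\to0$ in probability. Let $\mathbb R^A$ denote the vectors that vanish outside $A$.

**Lemma A.2.** *Let $A\subseteq[N]$ and $k=|A|$.*

*(a) We have $\max_{\mathbb R^A}g=1+\max_{B\subseteq A}d_B^+$. If $k\ge1$, then $g=1+d_A^+$ at one of the points $1_A/k$ and $1_A/(k+1)$.*

*(b) On $\mathbb R^A$ we have $g\ge1-d_A^-$. If also $|y_j|>K>0$ for all $j\in A$, then $g(y)\le1-d_A^-+K^{-\alpha}$.*

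*Proof.* (a) At $1_A/k$, every $t_i$ equals $1/k$. At $1_A/(k+1)$, we have $t_i=(1+1[i\in A])/(k+1)$. The resulting values of $g$ are the two entries in the definition of $1+d_A^+$. This proves the second assertion. Applied to subsets of $A$, it gives the lower bound in the first.

For the upper bound, we may assume $y\ge0$ by (A.1). Put $z=1-\sum_jy_j$ and $m=\max_jy_j$.

Suppose $z<0$. For $i\notin A$ we have $t_i\ge m>1/k$. For $i\in A$, $t_i$ is at least the largest of $k$ numbers that sum to one. Hence $g(y)\le k^\alpha\le1+d_A^+$.

Suppose $z\ge0$. Then $t_i=(z+y_i)\vee m$ for every $i$. Let $\ell=m\vee z$, and for $0\le u<\ell$ set
$$B_u=\{j:y_j>u\}\subseteq A,\qquad e_u=1[u\ge\ell-z],\qquad k_u=|B_u|+e_u\ge1.$$
Direct integration gives
$$\int_0^\ell k_u\,du=\sum_jy_j+z=1,\qquad\int_0^\ell\big(1+e_u1[i\in B_u]\big)du=\ell+(y_i+z-\ell)^+=t_i.$$
So $t_i$ is the mean of $(1+e_u1[i\in B_u])/k_u$ under the probability measure $k_u\,du$, which does not depend on $i$. Jensen's inequality for $t\mapsto t^{-\alpha}$ yields
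$$g(y)\le\int_0^\ell\ \sum_ip_i\Big(\frac{k_u}{1+e_u1[i\in B_u]}\Big)^\alpha\,k_u\,du.$$
The inner sum equals $|B_u|^\alpha$ if $e_u=0$. It equals $(|B_u|+1)^\alpha(1-(1-2^{-\alpha})p_{B_u})$ if $e_u=1$. In both cases it is at most $1+d_{B_u}^+$, which proves (a).

(b) The case $A=\emptyset$ is trivial. If $A=\{j\}$, then $t_j=1$, so $g\ge p_j$. If $k\ge2$, the lower bound is just $g\ge0$.

Now let $|y_j|>K$ on $A$, and take any $i$ with $A\setminus\{i\}\ne\emptyset$. Either some coordinate in $A\setminus\{i\}$ exceeds $K$, or all of them are below $-K$. In both cases $t_i>K$. This gives the upper bound. ∎

In particular, $0\le d_A^\pm\le b$ for all $A$.

**Lemma A.3.** *Assume Conditions 3.1 and 3.2, and fix $\varepsilon>0$ and a sign $\pm$. There is a random set $B=B(X,x)\subseteq[N]$ such that each of the following holds for large $x$.*

*(a) $\pm V\le d_B^\pm+\varepsilon$ on every outcome.*

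*(b) $\mathsf P[B=A]\le x^{-a}$, for any $A$ and any fixed real $a<a_A^\pm$.*

*(c) $\mathsf P[\pm V>d_A^\pm-\varepsilon]\ge x^{-a}$, for any $A$ and any fixed real $a>a_A^\pm$.*

*Proof.* Choose $0<\eta<1/(N+1)$ such that $|g(y)-g(y')|\le\varepsilon/3$ whenever $\|y-y'\|\le\eta$. Take $x$ so large that the error in Lemma A.1 is below $\varepsilon/3$. Write $y=X/x$.

*Sign $+$.* Let $G=\{j:y_j>\eta\}$. Let $B$ maximize $d_B^+$ over subsets of $G$, with ties broken in a fixed order. The vector $y^+$ is within $\eta$ of $\mathbb R^G$, so (A.1) and Lemma A.2(a) give (a). The bound $\mathsf P[B=A]\le\prod_{j\in A}\bar F_j(\eta x)$ gives (b).

For (c), let $y^A$ be the point of Lemma A.2(a) at which $g=1+d_A^+$, with $y^\emptyset=0$. The event $\|y-y^A\|\le\eta$ implies $V>d_A^+-\varepsilon$. Since $a_A^+<\infty$, each $j\in A$ has an RV tail, and
$$\mathsf P[|y_j-y_j^A|\le\eta]\sim\big((y_j^A-\eta)^{-\alpha_j}-(y_j^A+\eta)^{-\alpha_j}\big)\bar F_j(x)=x^{-\alpha_j+o(1)}.$$
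For $j\notin A$ this probability tends to one. Independence gives (c).

*Sign $-$.* Let $B=\{j:|y_j|>\eta\}$. Then $y$ is within $\eta$ of $\mathbb R^B$, and Lemma A.2(b) gives (a). The bound $\mathsf P[B=A]\le\prod_{j\in A}\mathsf P[|X_j|>\eta x]$ gives (b).

For (c), choose $K$ with $K^{-\alpha}\le\varepsilon/3$. Consider the event that $|y_j|>K$ on $A$ and $|y_j|\le\eta$ off $A$. It has probability $x^{-a_A^-+o(1)}$, and by Lemma A.2(b) it implies $-V>d_A^--\varepsilon$. ∎

**Proof of (i).** Let $\psi_\pm(\theta)=\log\mathsf Ee^{\pm\theta V}$. For fixed $\theta>0$, bounded convergence gives $\psi_\pm(\theta)\to0$. By Chernoff's bound and (2.1), for every $n$,
$$n^{-1}\log\Lambda_n\le\log2-\theta\kappa+\max_\pm\psi_\pm(\theta)-\log(1-\mu(x)).$$
Let $x\to\infty$ and then $\theta\to\infty$.

**Proof of (ii).** Fix a sign and suppress it in the prices and displacements. Apply Lemma A.3 with tolerance $\varepsilon/2$. Let $\tilde a_A=a_A$ if $a_A<\infty$, and $\tilde a_A=2b/\varepsilon^2$ otherwise. For large $x$,
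$$\mathsf P[B=A]\le x^{-\tilde a_A+\varepsilon/2}\qquad\text{for all }A.$$

Let $\nu$ be the empirical distribution of the sets $B$ in the $n$ replications. If $\pm\bar V_n>\kappa$, then $\sum_A\nu_Ad_A>\kappa-\varepsilon/2$. There are two cases.

- The sets of infinite price have total mass at least $\varepsilon/(2b)$. Then $\sum_A\nu_A\tilde a_A\ge1/\varepsilon$.
- They have smaller mass. Moving it to $\emptyset$ gives a vector feasible for $J_n(\kappa-\varepsilon)$, so $\sum_A\nu_A\tilde a_A\ge J_n(\kappa-\varepsilon)$.

Put $Q=\min\{J_n(\kappa-\varepsilon),1/\varepsilon\}$. Every sequence of sets compatible with $\pm\bar V_n>\kappa$ thus has probability at most $x^{-n(Q-\varepsilon/2)}$. There are $2^{Nn}$ sequences and two signs. Once $\mu(x)\le1/2$, (2.1) gives
$$\Lambda_n\le2^{(N+2)n}x^{-n(Q-\varepsilon/2)}.$$
The left inequality follows when $x^{\varepsilon/2}\ge2^{N+2}$.

For the right inequality, assume $J_n(\kappa+\varepsilon)<\infty$, and take an optimal sign and vector $\nu$. For each $A$, require $n\nu_A$ specified replications to satisfy $\pm V>d_A-\varepsilon$. This forces $\pm\bar V_n>\kappa$. By Lemma A.3(c) and independence, the event has probability at least $x^{-n(J_n(\kappa+\varepsilon)+\varepsilon)}$. The denominator of $\Lambda_n$ is at most one, so the inequality follows. None of the thresholds on $x$ depends on $n$.

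**Proof of (iii).** Clearly $J\le J_n$. Given $\nu$, round each $\nu_A$ with $A\ne\emptyset$ down to a multiple of $1/n$, and give the remainder to $\emptyset$. This shows that
$$J_n(\kappa+\varepsilon)\le J(\kappa+2\varepsilon)\qquad\text{for }n\ge2^Nb/\varepsilon.$$
By (ii), it remains to prove that $J:(0,1)\to[0,\infty]$ is continuous.

Let $D^\pm=\max\{d_A^\pm:a_A^\pm<\infty\}$. The function $J^\pm$ is convex, and finite exactly for $\kappa\le D^\pm$. It is therefore continuous on $(0,1)$ if $D^\pm=0$ or $D^\pm\ge1$.

If at least two $\gamma_j$ are finite, then $D^-=1$. Otherwise the only index with finite $\gamma_j$ has $p_j=1$, and $D^-=0$. So $J^-$ is always continuous.

The remaining case is $0<D^+<1$. Note that $d^+_{\{j\}}=(2^\alpha-1)(1-p_j)$. If only one $\alpha_j$ were finite, we would have $p_j=1$ and $D^+=0$. So at least two are finite, and $2^\alpha-1\le D^+<1$. It follows that $d_A^+\le d_A^-$ for every $A$ with $a_A^+<\infty$. Since also $a_A^-\le a_A^+$, we get $J=J^-$, which is continuous. ∎

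### A.2. Proof of Theorem 3.5

Let $I_\pm(t)=\sup_{\theta\ge0}\{\theta t-\psi_\pm(\theta)\}$. Cramér's theorem states that, for $t>0$,
$$n^{-1}\log\mathsf P[\pm\bar V_n\ge t]\to-I_\pm(t)$$
(Dembo and Zeitouni, 1998, Theorem 2.2.3 and Corollary 2.2.19).

The same theorem bounds the failure rate of crude Monte-Carlo by the Bernoulli relative entropy of $(1-2\kappa)\mu$ with respect to $\mu$. By $\log t\le t-1$, this is at most $4\kappa^2\mu/(1-\mu)=o(\kappa^2)$. Hence, for any $\kappa'\in(\kappa,2\kappa)$,
$$\min_\pm I_\pm(\kappa)-o(\kappa^2)\le R(x,\kappa)\le\min_\pm I_\pm(\kappa').\tag{A.2}$$

**Proof of (i).** If $d_A^\pm>0$ and $a_A^\pm<\infty$, Lemma A.3(c) gives $v(x)\ge x^{-a_A^\pm+o(1)}$. So $a_A^\pm\ge s+\delta$, and $u^*>0$. Also $u^*<\infty$, because two $\gamma_j$ are finite.

*Lower bound.* Let $0<u<u^*$ and $\theta=u\log x$. Choose $\varepsilon>0$ such that $u\varepsilon<\delta$, and such that $u(d_A^\pm+\varepsilon)-a_A^\pm<-s$ whenever $d_A^\pm>0$. Use $\mathsf EV=0$, the inequality $e^z-1-z\le\frac12z^2e^{z^+}$, and Lemma A.3(a) and (b). For some $\delta'>0$,
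$$\psi_\pm(\theta)\le\frac{\theta^2}2\Big(v(x)x^{u\varepsilon}+b^2\sum_{A:\,d_A^\pm>0}x^{u(d_A^\pm+\varepsilon)}\mathsf P[B=A]\Big)=O(x^{-s-\delta'})=o(\kappa).$$
Therefore $R(x,\kappa)\ge(u-o(1))\kappa\log x$.

*Upper bound.* Let $u>u^*$ and $\theta=u\log x$. Take a sign and a set attaining $u^*$, and choose $\varepsilon>0$ with $u(d_A^\pm-\varepsilon)-a_A^\pm>-s$. This forces $d_A^\pm>\varepsilon$. Since $e^z-1-z\ge0$, Lemma A.3(c) gives, for some $\delta'>0$ and large $x$,
$$\mathsf Ee^{\pm\theta V}=1+\mathsf E[e^{\pm\theta V}-1\mp\theta V]\ge1+x^{-s+\delta'}.$$
Consequently $\psi_\pm(\theta)\ge2\theta\kappa$ for large $x$. For $s>0$ this follows by comparing powers of $x$. For $s=0$ it follows from $\kappa\to0$.

By convexity and $\psi_\pm(0)=0$, we have $\psi_\pm(t)\ge2t\kappa$ for all $t\ge\theta$. Since $\psi_\pm\ge0$, this gives $I_\pm(\kappa')\le\theta\kappa'$. Letting $\kappa'\downarrow\kappa$ in (A.2) yields $R(x,\kappa)\le u\kappa\log x$. Now let $u\to u^*$ in both bounds.

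**Proof of (ii).** Since $|V|\le b$, we have $\psi_\pm(\theta)=\frac12v\theta^2(1+O(\theta))$ as $\theta\to0$, uniformly in large $x$. For $t\in[\kappa,2\kappa]$, the concave function $\theta t-\psi_\pm(\theta)$ is then negative at $\theta=3t/v=o(1)$. Its supremum is attained before that point, so $I_\pm(t)=(1+o(1))t^2/(2v)$ uniformly in $t$. Apply (A.2), noting that $v\le b^2$. ∎

### A.3. Proofs of Propositions 3.7 and 3.8

**Proposition 3.7.** Unbiasedness is the law of total expectation. Since $\|X'/x\|\le x^{-1/2}$, Lemma A.1 gives $Z'/\mu(x)\to1$ uniformly over outcomes. The same lemma bounds $Z''/\mu(x)$, and $\pi\to0$. ∎

**Proposition 3.8.** Conditioning on all factors but the $i$th gives
$$\mathsf E\bar F_i(T_i\vee h)=\mathsf P[S>x,\ M=X_i>h].$$
Hence $\mu(x)=H(x)+\mathsf E\Delta+\mathsf Ef_4$. We have $\Delta=f_0+f_1+f_2+f_3$, and each $f_k$ vanishes where $W_k$ does. So $Y(x)$ is unbiased.

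On the event defining $f_0$, we have $|S_{-i}|\le2h$ and $M_{-i}\le h\le x-2h$. Thus $T_i\vee h\in[x-2h,x+2h]$, and $|f_0|\le H(x-2h)-H(x+2h)$.

Both terms of $\Delta$ always lie in $[0,H(h)]$, so $|f_k|\le H(h)W_k$ for $k=1,2,3$. Finally, $0\le f_4\le W_4$. Substituting these bounds in (3.3) gives (3.4). ∎

### A.4. Proof of Theorem 4.2

Markov's inequality gives $H(x)\le x^{-\delta}$, and Condition 4.1(i) gives $H(x)\ge x^{-\alpha-1}$ for large $x$. Therefore
$$\delta\log x\le L\le(\alpha+1)\log x.$$
In particular, $h=o(x)$ and $h\ge\sqrt x$ for large $x$. Condition 4.1(i), uniform convergence and Potter's bound give
$$H(x-2h)-H(x+2h)=o(H(x)),\qquad H(h)=O\big(L^{(\alpha+1)/4}H(x)\big).\tag{A.3}$$
Markov's inequality also gives $m_1\le L^{q/4}x^{-\delta}$.

We bound the other $m_k$ by the truncation method of Fuk and Nagaev (1971). For real $z$ and $0<q\le3$,
$$e^z\le1+z\,1[q>1]+\tfrac12z^2\,1[q>2]+|z|^qe^{z^+}.\tag{A.4}$$
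For $z\ge0$, the Taylor remainder is at most $\min\{1,z^{\lceil q\rceil}\}e^z\le z^qe^z$. For $z<0$, it is non-positive unless $1<q\le2$. In that case it is at most $\min\{|z|,z^2\}\le|z|^q$.

Put $\sigma^2=\operatorname{Var}S$ if $q>2$, and $\sigma^2=0$ otherwise. Let $0<t\le\lambda$, and apply (A.4) to $z=t((\pm X_i)\wedge h)$. We have $|z|\le t|X_i|$ and $z\le th$, and $\mathsf Ez\le0$ when $q>1$. Using $1+a\le e^a$ and multiplying over $i$,
$$\prod_i\mathsf E\big[e^{\pm tX_i};\ \pm X_i\le h\big]\le\exp\big\{\tfrac12t^2\sigma^2+t^qe^{th}x^{q-\delta}\big\}.$$
The last term in the exponent is at most $(2L)^qe^{2L^{3/4}}x^{-\delta}=o(1)$.

Now take $t=\theta$ and $t=\lambda$, and use $L\sigma^2/x^2\le1/(2+\delta)$. This gives
$$m_2,\,m_3\le\exp\{-L^{1/4}+\tfrac14+o(1)\},\qquad m_4\le\exp\Big\{-2L+\frac{2L}{2+\delta}+o(1)\Big\}=o(H(x)).$$
Together with (A.3), these estimates make the right side of (3.4) equal to $o(H(x))$. So $\operatorname{ess\,sup}|Y(x)/H(x)-1|\to0$. Taking expectations gives $\mu(x)\sim H(x)$, and the theorem follows. ∎

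### A.5. Proof of Proposition 5.1

(i) Let $\beta=\alpha\vee1$ and $c=(N^\beta-1)/(N-1)\ge1$. Convexity of $t^\beta$ gives $t^\alpha-1\le c(t-1)$ on $[1,N]$. For $|A|=k\ge1$, the two candidates for $d_A^+$ therefore satisfy
$$k^\alpha-1\le c(k-1),$$
$$\Big(1-\frac kN\Big)\big((k+1)^\alpha-1\big)+\frac kN\Big(\Big(\frac{k+1}2\Big)^\alpha-1\Big)\le ck\Big(1-\frac{k+1}{2N}\Big).$$
In the second line, the first term vanishes when $k=N$.

Both right sides are at most $ck(1-1/N)=k(N^\beta-1)/N$, and so is $d_A^-$. Both prices of $A$ equal $\alpha k$. Hence $J(\kappa)\ge\alpha\kappa N/(N^\beta-1)$.

For $\alpha\ge1$, equality is attained with the sign $+$ and mass $\kappa/(N^\alpha-1)$ on $[N]$. For $\alpha<1$, it is attained with the sign $-$ and mass $\kappa/(1-1/N)$ on a singleton. In each case the remaining mass goes to $\emptyset$.

(ii) Let $k=1+|A\setminus\{1\}|$. Definition 3.3 gives $d_A^+=k^\alpha-1$ and $d_A^-=1[k\ge2]$. Both prices are at least $\alpha_2+\dots+\alpha_k$, with equality for $A=\{2,\dots,k\}$. The stated minimum is thus the least ratio of price to displacement, which gives the lower bound on $J$.

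This ratio is attained by a set with displacement $d\ge1$. Indeed, $d_{\{2\}}^-=1$, and any ratio below $\alpha_2$ requires $d>1$. Mass $\kappa/d$ on that set, with the rest on $\emptyset$, gives equality. ∎

## Appendix B. Algorithm Complexity

All the $T_i$ can be computed from $S$ and the two largest factors. So (3.1) and $\Delta$ each cost $O(N)$ arithmetic operations and tail evaluations.

To sample $X$ given $\|X\|>h$, put $\pi_j=\mathsf P[|X_j|>h]$. Choose the first exceeding index $j$ with probability proportional to $\pi_j\prod_{i<j}(1-\pi_i)$. Given $j$, the coordinates are independent. Those before $j$ are conditioned to lie in $[-h,h]$, the $j$th to lie outside it, and the rest are unconditioned. One replication of $Z^*$ thus uses $2N$ univariate draws and one random index.

The remaining laws in (3.3) are products of the original marginals or of truncated, exponentially twisted ones. One replication of $Y$ uses $5N$ univariate draws and one random index. The constants $m_2,m_3,m_4$ require $3N$ one-dimensional integrals, computed once. As in Murthy, Juneja and Blanchet (2014), these integrals and draws are taken to be available exactly.
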